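# Fine-Tuning a Linear MDP Is a Linear Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner holds a dataset of logged transitions and may also interact with its environment. How many online episodes does it need to find an $\epsilon$-optimal policy? For linear MDPs, Wagenmaker and Pacchiano gave an instance-dependent upper bound and showed that it is tight, up to horizon factors, on one family of instances. On other instances it is loose by a factor of the dimension.

We characterize this cost for every linear MDP satisfying their full-rank assumption, every non-adaptive dataset, and every confidence level. We show that any algorithm that knows the dynamics, which is a linear bandit algorithm, can be run without knowing them. The price is a variance factor and an additive $\widetilde O(1/\epsilon)$ term. The factor is arbitrarily close to $5/4$ when values lie in $[0,1]$. This yields a verifiable algorithm that is locally minimax optimal at every instance, up to the same price. We also give a polynomial-time algorithm that attains the offline-to-online concentrability bound up to logarithmic factors. Finally, we show that without the full-rank assumption, unknown dynamics can cost a factor of the dimension.

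## 1 Introduction

In many applications of reinforcement learning (RL), logged data is plentiful and new interaction is expensive. Wagenmaker and Pacchiano (2023) formalized this as the FineTuneRL problem: given an offline dataset, find a near-optimal policy using as few online episodes as possible. The answer must depend on the instance, since the value of a dataset depends on what it reveals about the MDP at hand.

Their algorithm, FTPedel, explores until an *offline-to-online concentrability coefficient* is small. This coefficient does not determine the cost in general. It asks for the value of each policy, although only differences of values matter. Its threshold also pays for a union bound over policies. On a $d$-armed bandit with equal means it gives $d^2/\epsilon^2$ episodes, where $d/\epsilon^2$ suffice. Better formulas are known for linear bandits, but even there no formula is known to be tight for every instance at a fixed confidence level.

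We therefore compare the two problems directly. A learner that is told the dynamics faces a linear bandit, and its optimal cost is a lower bound for fine-tuning. We show that this lower bound can essentially be attained, whatever its value.

### 1.1 Summary of Contributions

Let $\sigma^2$ bound the variance of a reward plus the optimal value of the next state.

1. We give an algorithm whose online cost on every instance is at most $(1+\alpha)\sigma^2$ times the local minimax cost with known dynamics, plus a lower-order term (Theorem 1). Here $\alpha>0$ is arbitrary, and the offline data is discounted by the same factor. The leading term has no dimension factor, union bound or logarithm.
2. We give a black-box reduction that transfers any instance-dependent PAC guarantee from known to unknown dynamics (Theorem 2).
3. We give a polynomial-time algorithm whose cost is an explicit Gaussian width (Theorem 3). Under their full-rank assumption, and up to logarithmic factors including $\log(1/\delta)$, this answers Wagenmaker and Pacchiano's request for an efficient version of FTPedel.
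4. We show that verifiability is nearly free in the local minimax sense (Corollary 1), and that the reduction needs the full-rank assumption (Proposition 2).

## 2 Related Work

**Online RL.** The Pedel algorithm of Wagenmaker and Jamieson (2022) introduced experiment design for PAC RL in linear MDPs. In tabular MDPs, Al-Marjani et al. (2023) and Kone and Jamieson (2026) study instance optimality as $\delta\to0$. Narang et al. (2024) obtain tabular bounds in terms of policy differences, using a reference policy. Theirs is the closest earlier attempt to recover the bandit complexity in RL. Wagenmaker and Foster (2023) study instance-optimal regret for general model classes. To our knowledge, no earlier bound for linear MDPs is tight on every instance at fixed $\delta$.

**Linear Bandits and Limit Experiments.** Fiez et al. (2019) give instance-dependent bounds for transductive linear bandits, which Katz-Samuels et al. (2020) sharpen using Gaussian widths. Hanna et al. (2023) reduce stochastic contextual bandits to linear bandits. Our local benchmark follows Hájek and Le Cam. Asymptotic Gaussian limits for adaptive experiments appear in Hirano and Porter (2023) and Adusumilli (2021). Our reduction holds at finite sample sizes, with unknown dynamics on an unbounded state space.

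**Bridging Online and Offline RL.** Beyond FTPedel, guarantees are known for low bilinear rank (Song et al., 2023), tabular MDPs (Li et al., 2023), linear MDPs (Tan et al., 2024) and linear mixture MDPs (Zhang and Sinclair, 2026). These are stated in terms of coverage coefficients, and do not compare with the best learner for each instance.

## 3 Preliminaries

**Notation.** Norms are Euclidean for vectors and Frobenius for matrices. The letter $c$ denotes universal constants. We take $\epsilon,\delta\in(0,1/2)$ and $\alpha\in(0,1]$.

### 3.1 Linear MDPs

We consider episodic MDPs with horizon $H$, countably many states, a finite action set $\mathcal A$, and a fixed initial state $s_1$. Following Jin et al. (2020), there is a known feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$ such that
$$P_h(s'\mid s,a)=\langle\phi(s,a),\mu_h(s')\rangle\quad(h<H),\qquad \mathbb E[r_h\mid s,a]=\langle\phi(s,a),\theta_h\rangle,$$
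where $\sum_{s'}\|\mu_h(s')\|<\infty$. Given $(s,a)$, the reward noise is $1$-subgaussian and independent of the next state. We call the MDP *Gaussian* if this noise is $\mathcal N(0,1)$.

We write $M=(P,\theta)$ with $\theta\in\mathbb R^{dH}$, and $M_\eta=(P,\theta+\eta)$. Policies may be randomized and may depend on past states and actions, so mixtures of policies are policies. Let $\phi_\pi\in\mathbb R^{dH}$ stack the vectors $\phi_{\pi,h}=\mathbb E_\pi[\phi(s_h,a_h)]$. The value of $\pi$ is $V^\pi(M)=\langle\phi_\pi,\theta\rangle$, and $V^\star(M)=\sup_\pi V^\pi(M)$.

Let $\Lambda_\pi$ be block diagonal, with blocks $\Lambda_{\pi,h}=\mathbb E_\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$. The set $\Omega(P)$ of all $\Lambda_\pi$ is convex.

**Assumption 1 (Full rank).** For a known $\lambda>0$, we have $\sup_\pi\lambda_{\min}(\Lambda_{\pi,h})\ge\lambda$ for all $h$.

Let $\mathfrak P$ be the set of linear dynamics satisfying Assumption 1. Fix a known $\sigma^2\in[1,1+H^2]$. Let $\mathfrak M$ be the set of MDPs with $P\in\mathfrak P$, mean rewards in $[-1,1]$, and
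$$1+\mathrm{Var}_{s'\sim P_h(\cdot\mid s,a)}\big(V^\star_{h+1}(s')\big)\le\sigma^2\quad\text{for all }s,a,h.$$
This last condition always holds with $\sigma^2=1+H^2$. It holds with $\sigma^2=5/4$ if optimal values lie in $[0,1]$.

### 3.2 Offline Data and FineTuneRL

**Assumption 2 (Offline data).** The dataset $\mathfrak D_{\rm off}$ consists of $T_{\rm off}$ arbitrary fixed triples $(h,s,a)$, each with an independent draw of the reward and next state.

This is stronger than the assumption of Wagenmaker and Pacchiano, which allows adaptive logging. Independent trajectories satisfy it, conditionally on the triples, if one transition is kept from each.

Let $\Lambda_{\rm off}$ be block diagonal, where block $\Lambda^h_{\rm off}$ is the sum of $\phi\phi^\top$ over the triples at step $h$. The goal is to return a near-optimal policy with high probability on every $M\in\mathfrak M$, using few online episodes.

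## 4 Main Results

Our benchmark is a learner with no uncertainty about the dynamics.

**Definition 1 (Informed learner).** A *$\kappa$-informed learner* is given $P$ and interacts with a Gaussian MDP $(P,\theta)$. In place of $\mathfrak D_{\rm off}$, it receives one reward at each logged triple, with Gaussian noise of variance $\kappa$.

Such a learner solves a transductive linear bandit with random arms: it measures $\theta$ along features drawn from known distributions, and must choose among the known vectors $\phi_\pi$. It may be fully adaptive.

**Definition 2 (Local bandit complexity).** $T^\star_\kappa(M,\rho)$ is the least $n$ with the following property. Some $\kappa$-informed learner using $n$ episodes returns an $\epsilon$-optimal policy with probability at least $1-\delta$ on every $M_\eta$ with $\|\eta\|\le\rho$.

This learner may be designed for $M$. It knows the dynamics exactly and the rewards to within $\rho$.

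**Proposition 1.** Suppose that on every Gaussian $M_\eta$ with $\|\eta\|\le\rho$, an algorithm returns an $\epsilon$-optimal policy within $n$ episodes with probability at least $1-\delta$. Then $n\ge T_1^\star(M,\rho)$.

*Proof.* A $1$-informed learner can sample the offline next states itself and then run the algorithm. ∎

### 4.1 Optimal Learning in FineTuneRL

From now on,
$$\kappa=(1+\alpha)\sigma^2 .$$
The letter $C$ denotes quantities polynomial in $d,H,1/\lambda,1/\alpha$ and in the logarithms of $1/\epsilon,1/\delta,1/\rho,2+T_{\rm off}$. It never depends on gaps or on the number of states or actions.

**Theorem 1.** For every $\rho\in(0,\sqrt\epsilon]$ there is an algorithm with the following guarantee. On every $M\in\mathfrak M$, with probability at least $1-(1+\alpha)\delta$, it returns a $(1+\alpha)\epsilon$-optimal policy after at most
$$\kappa\,T^\star_\kappa(M,\rho)+\frac{C}{\rho^2}$$
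online episodes.

Up to the slack $\alpha$, the leading term differs from Proposition 1 only in that each sample, online or offline, counts for $1/\kappa$ of a sample.

**Remark (The radius).** Taking $\rho=\sqrt\epsilon$ makes the additive term $C/\epsilon$. Taking $\rho=\epsilon\cdot\mathrm{polylog}(1/\epsilon)$, with a large enough power, keeps it $o(\epsilon^{-2})$. The benchmark then knows the rewards almost to the target accuracy.

To transfer guarantees that depend on finer structure, we use the following notion.

**Definition 3 (Twin).** An MDP $M'=(P',\theta')$ with $P'\in\mathfrak P$ is a *twin* of $M$ if

- $|V^\star(M'_\eta)-V^\star(M_\eta)|\le\alpha\epsilon$ for all $\|\eta\|\le\sqrt\epsilon$, and
- $\Omega(P')$ and $\Omega(P)$ are within Hausdorff distance $\alpha\lambda\sqrt\epsilon$.

**Theorem 2.** Suppose that for every $M'=(P',\theta')$ with $P'\in\mathfrak P$ and $\theta'\in\mathbb R^{dH}$, a given $\kappa$-informed learner returns an $\epsilon$-optimal policy within $T(M')\le N$ episodes with probability at least $1-\delta$.

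Then there is an algorithm, not given the dynamics, with the following guarantee. On every $M\in\mathfrak M$, with probability at least $1-(1+\alpha)\delta$, it returns a $(1+\alpha)\epsilon$-optimal policy after at most
$$\kappa\sup_{M'\text{ twin of }M}T(M')+\frac{C}{\epsilon}$$
online episodes. Here $C$ also depends polynomially on $\log N$.

### 4.2 Efficient Learning in FineTuneRL

The algorithms above are not computationally efficient. The same tools give an efficient algorithm with an explicit cost.

**Definition 4 (Width complexity).** $T_{\sf w}(b)$ is the least $n$ for which some policy $\pi$ has $\Lambda_{\rm off}+n\Lambda_\pi\succ0$ and
$$\mathbb E\,V^\star(M_\eta)-V^\star(M)\le\epsilon,\qquad\eta\sim\mathcal N\big(0,\ b(\Lambda_{\rm off}+n\Lambda_\pi)^{-1}\big).$$

**Theorem 3.** Let $L=\lceil\log_2(2/\epsilon)\rceil$ and $b=c\sigma^2L\log(L/\delta)$. There is an algorithm that, on every $M\in\mathfrak M$ and with probability at least $1-\delta$, returns an $\epsilon$-optimal policy after at most
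$$c\,T_{\sf w}(b)+C/\epsilon$$
online episodes. It uses $\mathrm{poly}(d,H,|\mathcal A|,1/\lambda,1/\epsilon,\log(1/\delta),T_{\rm off})$ arithmetic operations.

To compare with FTPedel, let $T^h_{\sf o2o}(\beta)$ be the least $T$ for which some policy $\pi'$ satisfies
$$\sup_\pi\frac{\|\phi_{\pi,h}\|^2_{(\Lambda^h_{\rm off}+T\Lambda_{\pi',h})^{-1}}}{\big((V^\star-V^\pi)\vee\epsilon\big)^2}\le\frac1\beta .$$
This is the complexity measure of Wagenmaker and Pacchiano, with their softmax cover replaced by all policies. We show in Appendix C that
$$T_{\sf w}(b)\le\sum_hT^h_{\sf o2o}(\beta)\quad\text{for }\beta=cbH^2\big(d+\log(H/\epsilon)\big).\tag{1}$$
This threshold is $\widetilde O(dH^4\log\frac1\delta)$, against $\widetilde O(dH^5+H^4\log\frac1\delta)$ for FTPedel, which takes exponential time. The inequality can be far from equality: on the $d$-armed bandit of the introduction, $T_{\sf w}(b)=O(bd\log d/\epsilon^2)$.

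### 4.3 The Full-Rank Assumption Is Needed

**Proposition 2.** Let $d\ge5$ and $\epsilon\le1/d$. There is a family of Gaussian linear MDPs with $H=2$ and no offline data, violating Assumption 1, for which the following hold.

- Some informed learner is correct with probability $0.9$ for all reward vectors. On each member of the family, it stops within $O\big(d\log d+1/(d\epsilon^2)\big)$ episodes with probability $0.9$.
- No algorithm without the dynamics returns a $2\epsilon$-optimal policy within $1/(100\epsilon^2)$ episodes with probability $2/3$ on every member.

Without Assumption 1, unknown dynamics can thus cost a factor of order $d$, however small $\epsilon$ is.

## 5 The Cost of Verifiability

A *verifiable* algorithm must stop and be correct on all of $\mathfrak M$. An *unverifiable* one only needs to recommend a good policy on the instance at hand. The latter can be much cheaper (Katz-Samuels and Jamieson, 2020; Tirinzoni et al., 2023), and Wagenmaker and Pacchiano ask how widely this occurs. The algorithm of Theorem 1 is verifiable, while its benchmark need not be.

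**Corollary 1.** Let $M\in\mathfrak M$ and $\rho\le\sqrt\epsilon$. Suppose some algorithm, possibly designed for $M$, recommends an $\epsilon$-optimal policy after $n$ episodes with probability at least $1-\delta$ on every Gaussian $M_\eta$ with $\|\eta\|\le\rho$. If the algorithm of Theorem 1 is given $\lceil\kappa\rceil$ independent samples at each logged triple, its bound on $M$ is at most $\kappa n+C/\rho^2$.

*Proof.* The average of $\lceil\kappa\rceil$ rewards of variance $\kappa$ has variance at most $1$. After adding noise if necessary, a $\kappa$-informed learner can therefore run the given algorithm as in Proposition 1. ∎

Any larger advantage of unverifiable learning must fail somewhere among small perturbations of the rewards.

## 6 Algorithm Description

We cannot simply estimate $P$ and give the estimate to an informed learner. The state space may be too large to estimate $P$, and the learner may be sensitive to any error in it. We instead run the learner inside a simulated MDP.

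1. **Localize.** Learn an exploratory policy $\pi_{\rm e}$ and a rough estimate $\widehat Q_h=\langle\phi,\widehat w_h\rangle$, with $\widehat V_h=\max_a\widehat Q_h$. The label
$$y=r_h+\widehat V_{h+1}(s_{h+1})-\widehat Q_h(s_h,a_h)$$
has mean $\langle\phi,\vartheta_h\rangle$ for a small unknown *residual* $\vartheta$.
2. **Choose a twin.** Estimate the feature means and covariances of a finite catalog of policies. Pick dynamics $P'$ consistent with these estimates. Let $M'$ have dynamics $P'$ and the same residual $\vartheta$.
3. **Simulate.** Run the informed learner on $M'$, drawing transitions from $P'$. Draw its rewards from a Gaussian *reservoir* of information about $\vartheta$. After each block of simulated episodes, refill the reservoir from real episodes with matching covariance.
4. **Translate.** Return a mixture of catalog policies that matches the learner's output.

After step 1, the residual carries all first-order uncertainty about both rewards and dynamics. The remaining error in $P'$ affects the relevant values only through a product of two small quantities. This step is potential-based shaping (Ng et al., 1999), related to the use of reference values by Zhang et al. (2020).

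The main difficulty is in step 3. Real labels have unknown, unequal variances, while the learner expects exactly Gaussian data. Lemma A.2 converts the former into the latter with almost no loss of information. Its error is multiplicative, so it remains useful when $\delta$ is very small.

## 7 Conclusion

Under the full-rank assumption, fine-tuning a linear MDP costs the same as solving its own linear bandit, up to a variance factor and a lower-order term. Several questions remain.

**Sharper Bounds.** The quantity $T^\star_\kappa$ is the value of a bandit game, and we do not give a closed form for it. We do not know whether the additive $1/\epsilon$ term is optimal, or whether Theorem 3 holds without dependence on $\lambda$.

**Other Settings.** Our proofs do not cover regret minimization, adaptively logged data or nonlinear function classes.

## A Technical Results

A *reservoir with information $\Gamma$* is a random vector $Y\sim\mathcal N(\Gamma\vartheta,\Gamma)$. Adding independent reservoirs adds their information. The first lemma withdraws one measurement. A scalar version of this idea underlies adaptive composition in Gaussian differential privacy (Smith and Thakurta, 2022).

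**Lemma A.1 (Withdrawal).** Let $Y$ be a reservoir with information $\Gamma\succ0$, and let $uu^\top\preceq\Gamma$. For an independent $g\sim\mathcal N(0,1)$, put
$$z=u^\top\Gamma^{-1}Y+\sqrt{1-u^\top\Gamma^{-1}u}\;g.$$
Then $z\sim\mathcal N(\langle u,\vartheta\rangle,1)$, and $Y-uz$ is an independent reservoir with information $\Gamma-uu^\top$.

*Proof.* The pair is jointly Gaussian with the stated means. We have $\mathrm{Var}(z)=1$ and $\mathrm{Cov}(Y,z)=u$. Hence $\mathrm{Cov}(Y-uz,z)=0$ and $\mathrm{Cov}(Y-uz)=\Gamma-uu^\top$. ∎

The next lemma builds a reservoir from non-Gaussian data. It uses Lindeberg's method with variance completion, as in martingale central limit theorems (Bolthausen, 1982). We complete the *observed* quadratic variation, so the variances need not be known.

**Lemma A.2 (Gaussian completion).** Fix $\omega,\delta_0\in(0,1)$ and $B,\kappa_0\ge1$. Let $\phi_1,\dots,\phi_m\in\mathbb R^d$ have norm at most $1$, and let $A=\sum_i\phi_i\phi_i^\top$. Let $y_i=\langle\phi_i,\vartheta\rangle+\xi_i$, where the $\xi_i$ are independent, centered and $B$-subgaussian. Assume $\mathbb Ey_i^2\le(1-\alpha/4)\kappa_0$.

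There is $C_0=\mathrm{poly}(d,B,1/\alpha,1/\omega,\log(m/\delta_0))$ such that the following holds whenever $A\succeq C_0I$ and $\|\vartheta\|\le1/C_0$. For any $0\preceq\Gamma\preceq A/\kappa_0$, one can efficiently generate from the data a vector $Y$ satisfying
$$\mathbb P(Y\in\cdot,\ \mathcal G)\le e^\omega\,\mathcal N(\Gamma\vartheta,\Gamma)(\cdot)$$
for an event $\mathcal G$ of probability at least $1-\delta_0$.

*Proof.* Put $a_i=(\kappa_0A)^{-1/2}\phi_i$. Then $\sum_ia_ia_i^\top=I/\kappa_0$, $\sum_i\|a_i\|^2\le d$ and $\|a_i\|^2\le1/C_0$. Define
$$S_t=\sum_{i\le t}a_i\xi_i,\qquad\Sigma_t=I-\sum_{i\le t}y_i^2a_ia_i^\top .$$
If $\Sigma_m\not\succeq0$, output $0$. Otherwise let $\bar A=A/\kappa_0$ and generate, with fresh Gaussian noise,
$$Z=\sum_ia_iy_i+\mathcal N(0,\Sigma_m),\qquad Y=\Gamma\bar A^{-1/2}Z+\mathcal N(0,\Gamma-\Gamma\bar A^{-1}\Gamma).$$
We have $Z=\bar A^{1/2}\vartheta+X$, where $X=S_m+\mathcal N(0,\Sigma_m)$. If $X$ were standard normal, $Y$ would be $\mathcal N(\Gamma\vartheta,\Gamma)$. It therefore suffices to dominate the law of $X$.

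*The good event.* Let $R=cB\sqrt{d\log(2dm/\delta_0)}$. Let $\mathcal G_t$ be the event that
$$|y_i|\le R,\qquad\|S_i\|\le R,\qquad\Sigma_i\succeq(\alpha/8)I\qquad\text{for all }i\le t.$$
Put $\mathcal G=\mathcal G_m\cap\{\|X\|\le2R\}$.

Subgaussian tails give $\mathbb P(|y_i|>R)\le\delta_0/(4m^2)$ and $\mathbb P(\max_i\|S_i\|>R)\le\delta_0/4$. The Gaussian noise added in $X$ has norm above $R$ with probability at most $\delta_0/4$.

The matrix $\sum_iy_i^2\mathbf 1\{|y_i|\le R\}a_ia_i^\top$ has mean at most $(1-\alpha/4)I$. Since $\sum_i\|a_i\|^4\le d/C_0$, Hoeffding's inequality puts all its entries within $\alpha/(8d)$ of their means with probability $1-\delta_0/4$, once $C_0$ is large. The matrices $\Sigma_t$ decrease in $t$, so $\mathbb P(\mathcal G)\ge1-\delta_0$.

*The density.* Let $\varphi(\cdot,\Sigma)$ be the density of $\mathcal N(0,\Sigma)$. Fix $x$ with $\|x\|\le2R$, and put
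$$U_t=\varphi(x-S_t,\Sigma_t)\mathbf 1_{\mathcal G_t}.$$
The density of $X$ at $x$ on the event $\mathcal G_m$ is $\mathbb EU_m$, and $U_0=\varphi(x,I)$.

On $\mathcal G_{t-1}$, define
$$p=a_t^\top\Sigma_{t-1}^{-1}(x-S_{t-1}),\qquad q=a_t^\top\Sigma_{t-1}^{-1}a_t,\qquad\chi_t=48R^2\|a_t\|/\alpha .$$
Then $|p|$ and $\sqrt q$ are at most $\chi_t/(2R)$, and $\chi_t\le1/2$ for large $C_0$. Suppose $|y_t|\le R$, so that $|\xi_t|\le2R$. The Sherman–Morrison formula gives
$$\log\frac{\varphi(x-S_t,\Sigma_t)}{\varphi(x-S_{t-1},\Sigma_{t-1})}=-\frac12\log(1-y_t^2q)+\xi_tp-\frac{\xi_t^2q}2-\frac{y_t^2(p-\xi_tq)^2}{2(1-y_t^2q)}.$$
By Taylor expansion, the ratio equals
$$1+\xi_tp+\tfrac12(y_t^2-\xi_t^2)(q-p^2)+O(\chi_t^3).$$
We have $|y_t^2-\xi_t^2|\le3R/C_0$. Since $\xi_t$ is centered, Cauchy–Schwarz gives $|\mathbb E[\xi_t\mathbf 1\{|y_t|\le R\}]|\le B/m$. Therefore
$$\mathbb E[U_t\mid y_1,\dots,y_{t-1}]\le U_{t-1}\big(1+\chi_t/m+\chi_t^2/C_0+c\chi_t^3\big).$$
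Finally, $\max_t\chi_t\le48R^2/(\alpha\sqrt{C_0})$ and $\sum_t\chi_t^2\le d(48R^2/\alpha)^2$. For a large enough polynomial $C_0$, the error terms sum to at most $\omega$. Hence $\mathbb EU_m\le e^\omega\varphi(x,I)$. ∎

The last lemma makes experiment design tractable. A version for norms appears in Dadush et al. (2018).

**Lemma A.3.** If $D$ is convex and Lipschitz, then $A\mapsto\mathbb E_{\eta\sim\mathcal N(0,A^{-1})}D(\eta)$ is convex on positive definite matrices.

*Proof.* By mollification, assume $D$ is smooth with bounded derivatives. By a linear change of variables, it suffices to work at $A=I$.

For symmetric $E$ we have $(I+tE)^{-1}=I-tE+t^2E^2+O(t^3)$. By the heat equation, the second derivative at $t=0$ is
$$\mathbb E\,\mathrm{tr}\big(E^2\nabla^2D(g)\big)+\tfrac14\sum_{i,j,k,l}E_{ij}E_{kl}\,\mathbb E\,\partial_{ijkl}D(g),\qquad g\sim\mathcal N(0,I).$$
Gaussian integration by parts in the indices $i,l$ turns this into
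$$\tfrac34\,\mathbb E\,\mathrm{tr}\big(E^2\nabla^2D(g)\big)+\tfrac14\,\mathbb E\big[(Eg)^\top\nabla^2D(g)(Eg)\big]\ge0.\qquad∎$$

## B Proofs of Theorems 1 and 2

For Theorem 2 take $\rho=\sqrt\epsilon$. In both proofs, $N$ bounds the number of simulated episodes. Set
$$\lambda_0=\frac\lambda{2H},\quad\gamma=\frac{\alpha\lambda_0}{40},\quad\kappa_0=\Big(1+\frac\alpha2\Big)\sigma^2,\quad K=2+\Big\lceil\frac{4\log N}\gamma\Big\rceil,\quad\omega=\frac\alpha{4KH},\quad\delta_0=\frac{\alpha\delta}{cKH}.$$
Let $C_0$ be given by Lemma A.2 with $B=3H$, for the largest sample size used below. That size enters only through its logarithm, so all the choices below can be made with polynomial size.

The estimates of Sections B.1 and B.2 use only online data. They all succeed with probability $1-\delta_0$, at a total cost of $C/\rho^2$ episodes. We condition on their outcome and assume success.

### B.1 Exploration and Planning

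Say that $\pi$ *explores step $h$* if $\Lambda_{\pi,h}\succeq\lambda_0I$. Fix a function $V$ with $\|V\|_\infty\le2H$ and an accuracy $\zeta\le1$. Regress $V(s_{h+1})$, or $r_h+V(s_{h+1})$, on $\phi(s_h,a_h)$, using $n$ episodes of such a policy. The parameter error is at most $\zeta$ with probability $1-\delta'$ once
$$n\ge\frac{cdH^2\log(2d/\delta')}{(\lambda_0\zeta)^2}.$$
Indeed, the matrix Chernoff bound makes the Gram matrix at least $(n\lambda_0/2)I$, and each coordinate of the noise sum is $3H\sqrt n$-subgaussian.

A *task* consists of known rewards $|u_h|\le1$ and nonempty sets of allowed actions at each state and step. We solve it by backward induction, using separate episodes for each step. At step $h$, regress $\widetilde V_{h+1}$, add $u_h$, and maximize over allowed actions to obtain $\widetilde V_h$.

Each regression target is independent of the episodes used to regress it. If all regressions have error at most $\zeta$, then:

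- $\|\widetilde V_h\|_\infty\le2H$;
- the optimal value is estimated to within $H\zeta$;
- the greedy policy is $2H\zeta$-optimal.

Singleton action sets give policy evaluation. By a union bound, one dataset serves any finite family of tasks, at a cost logarithmic in the size of the family. A task with no rewards after step $h$ needs exploration only at steps before $h$.

**Lemma B.1.** With $C$ episodes and polynomial computation, we can find a policy $\pi_{\rm e}$ with $\Lambda_{\pi_{\rm e}}\succeq\lambda_0I$.

*Proof.* Suppose we can explore the steps before $h$. Run online gradient descent over $\{X\succeq0:\mathrm{tr}X=1\}$, which has regret at most $c\sqrt T$ for bounded linear losses (Zinkevich, 2003).

In round $t$, use fresh data to find a $\lambda/8$-optimal policy $\pi_t$ for the reward $\phi^\top X_t\phi$ at step $h$. By Assumption 1, $\langle X_t,\Lambda_{\pi_t,h}\rangle\ge7\lambda/8$. Estimate $\Lambda_{\pi_t,h}$ to within $\lambda/8$ by rollouts, and use the estimate as the loss.

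After $T=c/\lambda^2$ rounds, the average estimate has minimum eigenvalue at least $5\lambda/8$. So the uniform mixture of the $\pi_t$ has covariance at least $(\lambda/2)I$ at step $h$. Proceed by induction on $h$, and mix the $H$ resulting policies uniformly. ∎

**Lemma B.2 (Catalog).** Fix allowed action sets and known maps $\psi_h(s,a)\in\mathbb R^k$ of norm at most $1$ on allowed pairs. Write $\psi^P_\pi=\mathbb E_\pi\sum_h\psi_h(s_h,a_h)$.

With $C\,\mathrm{poly}(k,\log\frac1\zeta)/\zeta^2$ episodes we can build a polynomial-time oracle with finitely many possible answers. Given any unit vector $v$, it returns an allowed policy $\pi$ and a vector $\widehat\psi_\pi$ such that
$$\|\widehat\psi_\pi-\psi^P_\pi\|\le\zeta,\qquad\langle v,\widehat\psi_\pi\rangle\ge\sup_{\pi'\text{ allowed}}\langle v,\psi^P_{\pi'}\rangle-\zeta .$$

*Proof.* Round $v$ toward zero to a point $v'$ on a grid of mesh $\zeta/(4H\sqrt k)$. A first dataset solves all tasks with rewards $\langle v',\psi_h\rangle$ to accuracy $\zeta/4$. A second dataset estimates $\psi_\pi^P$ to within $\zeta/4$ for all the resulting policies. Rounding changes the value of each policy by at most $\zeta/4$. ∎

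The possible answers form the *catalog*, and we extend $\widehat\psi$ linearly to mixtures of its policies. Say that $P'$ *matches* the catalog if

1. $\|\widehat\psi_\pi-\psi^{P'}_\pi\|\le\zeta$ for every catalog policy $\pi$, and
2. for every allowed $\pi$, the vector $\psi^{P'}_\pi$ is within $\zeta$ of the convex hull of the catalog estimates.

By Lemma B.2 and the separating hyperplane theorem, $P$ matches the catalog.

### B.2 Constructing a Twin

Let $\nu=\min\{\rho/2,\ 1/C_0,\ \alpha/(50H)\}$. Run backward induction with the observed rewards to obtain $\widehat Q_h=\langle\phi,\widehat w_h\rangle$ and $\widehat V_h=\max_a\widehat Q_h$, where $\widehat V_{H+1}=0$.

The *residual* of an MDP $(P',\theta')$ is the vector with blocks
$$\vartheta'_h=\theta'_h+\sum_{s'}\mu'_h(s')\widehat V_{h+1}(s')-\widehat w_h .$$
The residual $\vartheta$ of $M$ is the regression error. With $C/\rho^2$ episodes we ensure $\|\vartheta\|\le\nu$, and hence $\|\widehat V_h-V^\star_h\|_\infty\le H\nu$.

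Let $g_h=\widehat V_h-\widehat Q_h\ge0$, and define
$$J^{P'}(\pi,x)=\mathbb E^{P'}_\pi\sum_h\big[\langle\phi(s_h,a_h),x_h\rangle-g_h(s_h,a_h)\big],\qquad F^{P'}(x)=\sup_\pi J^{P'}(\pi,x).$$
The mean reward in $(P',\theta')$ is $\widehat V_h-g_h+\langle\phi,\vartheta'_h\rangle-P'_h\widehat V_{h+1}$. Telescoping gives
$$V^\pi(P',\theta'+\eta)=\widehat V_1(s_1)+J^{P'}(\pi,\vartheta'+\eta).\tag{2}$$

Call an action *good* if $g_h\le4H\rho$. Given $\pi$, let $\bar\pi$ follow $\pi$ until it first proposes an action that is not good, and be greedy for $\widehat Q$ from that step on.

Let $\|x\|\le2\rho$. From the switch onward, the sum defining $J$ is at most $2H\rho-4H\rho$ under $\pi$, and at least $-2H\rho$ under $\bar\pi$. Thus for all dynamics $P'$,
$$J^{P'}(\bar\pi,x)\ge J^{P'}(\pi,x)\quad\text{whenever }\|x\|\le2\rho.\tag{3}$$

Build two catalogs with accuracy $\zeta=\gamma\rho$.

- The *design catalog* allows all actions. Its map $\psi_h$ places $\phi\phi^\top$ in block $h$. We write its estimates as $\widehat\Lambda_\pi$.
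- The *decision catalog* allows only good actions. Its map is $\psi_h=\frac12\big(e_h\otimes\phi,\ g_h/(4H\rho)\big)$.

**Lemma B.3.** Let $P'\in\mathfrak P$ match both catalogs, and let $M'$ have dynamics $P'$ and residual $\vartheta$. From any $\epsilon$-optimal policy for $M'$, we can compute a $(1+\alpha)\epsilon$-optimal policy for $M$. If $\rho=\sqrt\epsilon$, then $M'$ is a twin of $M$.

*Proof.* Given $\pi$, use $P'$ to find a decision catalog mixture $\widetilde\pi$ with $\|\widehat\psi_{\widetilde\pi}-\psi^{P'}_{\bar\pi}\|\le\zeta$. Then $\|\psi^P_{\widetilde\pi}-\psi^{P'}_{\bar\pi}\|\le2\zeta$.

For policies that use only good actions, $J$ is the inner product of $\psi$ with $(2x,-8H\rho)$. When $\|x\|\le2\rho$, this vector has norm at most $12H\rho$. By (3) and $\rho^2\le\epsilon$,
$$J^P(\widetilde\pi,x)\ge J^{P'}(\pi,x)-24H\rho\zeta\ge J^{P'}(\pi,x)-\alpha\epsilon/2 .$$
The same argument applies with $P$ and $P'$ exchanged. Hence $|F^P(x)-F^{P'}(x)|\le\alpha\epsilon/2$ for $\|x\|\le2\rho$.

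By (2), taking $x=\vartheta$ proves the first claim, and taking $x=\vartheta+\eta$ proves the first twin property. Matching the design catalog puts $\Omega(P)$ and $\Omega(P')$ within Hausdorff distance $2\zeta\le\alpha\lambda\rho$. ∎

### B.3 Simulating the Twin

The label $y=r_h+\widehat V_{h+1}(s_{h+1})-\widehat Q_h(s_h,a_h)$ has conditional mean $\langle\phi,\vartheta_h\rangle$ and $3H$-subgaussian noise. Moreover,
$$\mathbb E[y^2\mid s_h,a_h]\le(\sigma+H\nu)^2+\nu^2\le(1+\alpha/8)\sigma^2\le(1-\alpha/4)\kappa_0 .$$
A *batch* is a set of fresh episodes of one policy. The first batch also includes $\mathfrak D_{\rm off}$.

**Lemma B.4.** Fix a block diagonal $\Gamma\succeq C_0I$ before a batch is collected. Suppose the batch's block diagonal Gram matrix $A$ satisfies $A\succeq\kappa_0\Gamma$ with probability at least $1-\delta_0$. Then, conditionally on the past, we can generate $Y$ with
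$$\mathbb P(Y\in\cdot,\ \mathcal G)\le e^{H\omega}\mathcal N(\Gamma\vartheta,\Gamma)(\cdot),\qquad\mathbb P(\mathcal G^c)\le(H+1)\delta_0 .$$

*Proof.* Generate the blocks $Y_1,\dots,Y_H$ in order. At step $h$, condition on all data from earlier steps, on $Y_1,\dots,Y_{h-1}$, and on the state-action pairs at step $h$. The labels at step $h$ are then independent, and $A_h$ is fixed.

Apply Lemma A.2 if $A_h\succeq\kappa_0\Gamma_h$, and declare failure otherwise. The dominating Gaussian does not depend on the conditioning, so the $H$ bounds multiply. ∎

**Lemma B.5 (Simulation).** Let $M'$ be as in Lemma B.3. We can simulate up to $N$ episodes of any $\kappa$-informed learner on $M'$, in such a way that every set $\mathcal E$ of transcripts satisfies
$$\mathbb P(\text{the simulation aborts, or its transcript lies in }\mathcal E)\le(1+\alpha/2)\,\mathbb P_{M'}(\mathcal E)+\alpha\delta/4 .$$
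Simulating $\tau$ episodes uses at most $\kappa\tau+C$ real episodes.

*Proof.* The reward vector of $M'$ is $\vartheta$ plus a known vector. So a withdrawal with $u=e_h\otimes\phi(s,a)$, followed by a known shift, produces a reward of $M'$. Transitions are drawn from $P'$.

Choose an integer $m_1\ge C_0/\gamma+cHd^2\gamma^{-2}\log(dH/\delta_0)$. By Azuma's inequality, the average covariance of any fixed number $m\ge m_1$ of episodes is within $\gamma$ of the average of their conditional means, with probability $1-\delta_0$.

*Initialization.* Pool $\mathfrak D_{\rm off}$ with $\lceil2\kappa m_1/\lambda_0\rceil$ episodes of $\pi_{\rm e}$. With probability $1-\delta_0$, we have $A\succeq\Lambda_{\rm off}+\kappa m_1I$. Apply Lemma B.4 with $\Gamma=\Lambda_{\rm off}/\kappa+m_1I$.

For each logged triple, withdraw with $u=e_h\otimes\phi/\sqrt\kappa$, multiply the result by $\sqrt\kappa$, and shift. This supplies the learner's offline rewards and leaves information $m_1I$.

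*Blocks.* Block $j$ consists of $m=m_j$ simulated episodes, where $m_{j+1}=\lfloor(1+\gamma)m_j\rfloor$. We maintain information at least $mI$ at the start of the block. Each episode withdraws at most $I$, so all withdrawals are valid.

When a block is complete, let $W$ be the total information it withdrew. Find a design catalog mixture $\pi$ with $\|\widehat\Lambda_\pi-W/m\|\le2\gamma$, and abort if there is none. Run $n=\lfloor\kappa m\rfloor$ real episodes of the mixture $(1-\frac\alpha8)\pi+\frac\alpha8\pi_{\rm e}$.

We have $(1-\frac\alpha8)n\ge\kappa_0m$, $\ \frac\alpha8\lambda_0=5\gamma$, and $\|\Lambda_\pi-W/m\|\le3\gamma$. So with probability $1-\delta_0$,
$$A\succeq n\big[(1-\tfrac\alpha8)\Lambda_\pi+4\gamma I\big]\succeq\kappa_0m(\Lambda_\pi+4\gamma I)\succeq\kappa_0(W+\gamma mI).$$
Apply Lemma B.4 with $\Gamma=W+\gamma mI$, and add the result to the reservoir. The information is now at least $m_{j+1}I$, as required. There are at most $K$ batches, and the episode count follows.

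*The law of the transcript.* Consider the ideal process in which each batch yields an exact, fresh reservoir. By Lemma A.1 and induction, the stored vector is a reservoir conditionally on the transcript so far. The learner therefore interacts exactly with $M'$ until an abort.

In this process, the covariance of each simulated episode has conditional mean in the convex set $\Omega(P')$. Since $P'$ matches the design catalog, each block aborts with probability at most $\delta_0$.

Real batches affect the transcript only through the vectors of Lemma B.4. Composing that lemma over the batches bounds the probability in the statement by
$$e^{KH\omega}\big(\mathbb P_{M'}(\mathcal E)+K\delta_0\big)+K(H+1)\delta_0 .$$
The claim follows from $e^{\alpha/4}\le1+\alpha/2$ and the choice of $\delta_0$. ∎

### B.4 Completing the Proofs

*Proof of Theorem 2.* Choose any $P'\in\mathfrak P$ that matches both catalogs. One exists, since $P$ does. By Lemma B.3, the corresponding $M'$ is a twin of $M$. Simulate the learner on $M'$, and translate its output by Lemma B.3.

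Apply Lemma B.5 to the event that the learner fails to return an $\epsilon$-optimal policy within $T(M')$ episodes. The total failure probability is at most
$$\delta_0+(1+\alpha/2)\delta+\alpha\delta/4\le(1+\alpha)\delta.$$
On success, we use at most $\kappa T(M')+C/\epsilon$ episodes. ∎

*Proof of Theorem 1.* An informed learner can always run an exploratory policy and apply least squares. Hence $T^\star_\kappa\le N:=\mathrm{poly}(d,H,1/\lambda,\log\frac1\delta)/\epsilon^2$ for all dynamics in $\mathfrak P$.

Consider all MDPs whose dynamics lie in $\mathfrak P$ and match both catalogs, and whose residual has norm at most $\rho/2$. Among them, choose $M''$ to minimize the integer $T^\star_\kappa(\cdot,\rho)$. Let $\vartheta''$ be its residual. Since $M$ is a candidate,
$$T^\star_\kappa(M'',\rho)\le T^\star_\kappa(M,\rho).$$

The MDP $M'=M''_{\vartheta-\vartheta''}$ has residual $\vartheta$, and $\|\vartheta-\vartheta''\|\le\rho$. So the learner that attains $T^\star_\kappa(M'',\rho)$ succeeds on $M'$ with probability at least $1-\delta$. Simulate it and translate its output as above. ∎

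## C Efficient Experiment Design

*Proof of Theorem 3.* Take $\alpha=1$, $\rho=\sqrt\epsilon$ and $K=L+1$. Run Sections B.1 and B.2 with accuracy $\zeta=\rho/C$ for a large enough $C$. Keep the two oracles, but do not enumerate the catalogs or choose a twin. Create the initial reservoir of Lemma B.5, without making any withdrawals. All of this costs $C/\epsilon$ episodes.

As in Lemma B.5, it suffices to show that the algorithm fails with probability at most $\delta/4$ when all reservoirs are exact.

Drop the superscript $P$, and define $\Delta_x(\pi)=F(x)-J(\pi,x)$ and
$$D_x(\eta)=F(x+\eta)+F(x-\eta)-2F(x)=\sup_{\pi,\pi'}\big[\langle\phi_\pi-\phi_{\pi'},\eta\rangle-\Delta_x(\pi)-\Delta_x(\pi')\big].$$
This function is convex, even and $2\sqrt H$-Lipschitz, and it vanishes at $0$. By (3), for $\|x\|\le2\rho$ the decision oracle evaluates $F(x)$ and finds a maximizing policy, both to within $24H\rho\zeta$.

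*The invariant.* Let $\epsilon_\ell=2^{-\ell}$. We construct $x_0=0,x_1,\dots,x_L$ such that
$$\|x_\ell\|\le\rho,\qquad D_\vartheta\big(2(x_\ell-\vartheta)\big)\le\epsilon_\ell .$$
This holds for $\ell=0$, since $4\sqrt H\nu\le1$. For $x=x_\ell$, the invariant says that
$$|\langle\phi_\pi-\phi_{\pi'},x-\vartheta\rangle|\le\tfrac12\big(\epsilon_\ell+\Delta_\vartheta(\pi)+\Delta_\vartheta(\pi')\big)\quad\text{for all }\pi,\pi'.$$
Hence $\frac12(\Delta_\vartheta-\epsilon_\ell)\le\Delta_x\le2\Delta_\vartheta+\epsilon_\ell$, and so
$$D_x(\eta)\le\tfrac12D_\vartheta(2\eta)+\epsilon_\ell,\qquad D_\vartheta(\eta)\le\tfrac12D_x(2\eta)+\epsilon_\ell .\tag{4}$$
At the end we return a policy with $\Delta_{x_L}\le\epsilon/4$. Its suboptimality is at most $\epsilon/2+\epsilon_L\le\epsilon$.

*Choosing a design.* In phase $\ell<L$, try $n=n_0,2n_0,4n_0,\dots$, where $n_0=C/\epsilon$. For each $n$, define
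$$A=\Lambda_{\rm off}+n\big(\Lambda+\tfrac{\lambda_0}2I\big),\qquad f(\Lambda)=\mathbb E_{\eta\sim\mathcal N(0,bA^{-1})}D_{x_\ell}(\eta/2).$$
By Lemma A.3, $f$ is convex. Differentiating the Gaussian density shows that its gradient is the block diagonal part of
$$\tfrac n2\,\mathbb E\big[D_{x_\ell}(\eta/2)\,(A^{-1}-\eta\eta^\top/b)\big].$$

Within distance $\lambda_0/4$ of $\Omega(P)$, we have $nA^{-1}\preceq(4/\lambda_0)I$. On that set, $f$ and its first two derivatives have norm at most $\mathrm{poly}(d,H,b,1/\lambda)/\sqrt n$. This is at most $\rho$ when $n_0$ is large enough.

For large $n_0$, the region $\|\eta\|>\rho$ contributes at most $\epsilon/(cH)$ to $f$ and to $\nabla f$. Outside that region, the decision oracle evaluates $D_{x_\ell}(\eta/2)$. Its error is amplified by at most $4dH/\lambda_0$ in the gradient. So with $\zeta$ small enough, Monte Carlo sampling estimates $f$ and $\nabla f$ to within $\epsilon/(cH)$ in polynomial time.

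The design oracle solves each linear subproblem over $\Omega(P)$ to within $c\rho\zeta$. Frank–Wolfe with subproblem error $\varepsilon'$ and curvature constant $C_f$ has error at most $\varepsilon'+cC_f/k$ after $k$ steps (Jaggi, 2013). In polynomial time we thus obtain a mixture $\pi$ with $f(\Lambda_\pi)\le\inf_{\Omega(P)}f+\epsilon_\ell$, and an estimate of $f(\Lambda_\pi)$ to within $\epsilon_\ell$. Accept $n$ if this estimate is at most $5\epsilon_\ell$.

Gaussian expectations of convex functions increase with the covariance. So if $n\ge T_{\sf w}(b)$, then (2) and (4) give $\inf f\le\epsilon+\epsilon_\ell\le3\epsilon_\ell$. The accepted value therefore satisfies $n\le\max\{n_0,2T_{\sf w}(b)\}$. It is also at most $C/\epsilon^2$, by the bound on $f$ above.

*Updating the estimate.* The accepted design has $f(\Lambda_\pi)\le6\epsilon_\ell$, so (4) gives $\mathbb ED_\vartheta(\eta/4)\le4\epsilon_\ell$. By Markov's inequality, the symmetric convex set
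$$\mathcal K=\{\eta:D_\vartheta(\eta/4)\le16\epsilon_\ell\}$$
has probability at least $3/4$. Any such set satisfies $\mathbb P(\eta\notin t\mathcal K)\le2e^{-t^2/c}$ (Ledoux and Talagrand, 1991, Section 3.1).

Take $t=c\sqrt{\log(L/\delta)}$ and $b=(256t)^2\kappa L$. By convexity of $D_\vartheta$, with probability at least $1-\delta/(20L)$,
$$D_\vartheta\big(\eta/(128t)\big)\le\epsilon_{\ell+1}.\tag{5}$$

Run $\lceil2n/L\rceil$ episodes of $\frac12(\pi+\pi_{\rm e})$. With probability $1-\delta_0$, their Gram matrix is at least $\frac nL(\Lambda_\pi+\frac34\lambda_0I)$. Since $\zeta\le\lambda_0/8$, Lemma B.4 gives a reservoir with information
$$\tfrac n{\kappa L}\big(\widehat\Lambda_\pi+\tfrac58\lambda_0I\big)\succeq\tfrac n{\kappa L}\big(\Lambda_\pi+\tfrac12\lambda_0I\big).$$
For each logged triple, withdraw $z$ from the initial reservoir with $u=e_h\otimes\phi/\sqrt{\kappa L}$, and add $uz$ to the new reservoir. The initial reservoir supports this in all $L$ phases.

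The result is a fresh reservoir $Y$ with information $\Gamma\succeq A/(\kappa L)$. Put $x_{\ell+1}=\Gamma^{-1}Y$. The error $x_{\ell+1}-\vartheta$ is a centered Gaussian whose covariance is at most that of $\eta/(256t)$.

By Anderson's inequality, shrinking the covariance cannot lower the probability of a symmetric convex set. So (5) gives the second part of the invariant. The first part holds with probability $1-\delta/(20L)$, because $n\ge n_0$ and $\|\vartheta\|\le\rho/2$.

A union bound over the phases and the Monte Carlo estimates proves correctness. The $L$ phases use at most $c\max\{n_0,T_{\sf w}(b)\}$ episodes in total. ∎

*Proof of (1).* Let $n=\sum_hT^h_{\sf o2o}(\beta)$, and mix the $H$ corresponding policies in proportion to the summands. Write $\Delta=V^\star-V^\pi\le2H$. For $\eta$ as in Definition 4, Cauchy–Schwarz gives, for all $\pi$,
$$\langle\phi_\pi,\eta\rangle\le(\Delta\vee\epsilon)Z,\qquad Z=\sqrt{b/\beta}\,\sum_h\|G_h\|,$$
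where the $G_h\in\mathbb R^d$ are independent standard normal vectors. Therefore
$$V^\star(M_\eta)-V^\star(M)\le\epsilon Z+2H(Z-1)_+ .$$
For the stated $\beta$, we have $\mathbb EZ\le1/2$, and Gaussian concentration gives $\mathbb E(Z-1)_+\le\epsilon/(4H)$. ∎

## D Lower Bound without Full Rank

*Proof of Proposition 2.* Let $k=d-1$ and $p=k\epsilon^2\le1/4$. The actions are $0,\dots,k$, and $\phi(s_1,a)=e_a$. Step 2 has three states.

- At $x$, action $0$ has feature $3\epsilon e_0$ and all other actions have feature $-3\epsilon e_0$.
- At $y$, all features equal $e_0$.
- At $z$, all features equal $0$.

Under $P_0$, action $0$ leads from $s_1$ to $x$, and every other action leads to $z$. For $i\ge1$, the dynamics $P_i$ are the same, except that action $i$ leads to $y$ with probability $p$. Let $\theta^\pm$ have $\theta_1=e_0$ and $\theta_2=\pm e_0$. The family consists of the MDPs $(P_i,\theta^\pm)$ for $1\le i\le k$.

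*Known dynamics.* Play each first action $c\log k$ times, and action $i$ a further $c/p$ times. With probability $0.99$, this estimates every coordinate of $\theta_1$, and $\langle e_0,\theta_2\rangle$, to within $0.1$.

If these estimates are within $0.1$ of $\theta^+$ or of $\theta^-$, return the policy that plays action $0$ and then an action of the matching sign. This policy is optimal whenever the estimates are accurate. Otherwise, fall back on any $(\epsilon,0.01)$-PAC procedure.

*Unknown dynamics.* Both signs have optimal value $1+3\epsilon$, while the two values of any policy sum to at most $2$. So no policy is $2\epsilon$-optimal for both signs.

Truncate the algorithm at $n\le1/(100\epsilon^2)$ episodes. Let $n_i^\pm$ be the expected number of times it plays action $i$ at $s_1$ under $(P_0,\theta^\pm)$. Some $i\ge1$ has $n_i^++n_i^-\le2n/k$.

By coupling, the transcripts under $(P_i,\theta^\pm)$ and $(P_0,\theta^\pm)$ are within total variation $pn_i^\pm$. By Pinsker's inequality, those under $(P_0,\theta^+)$ and $(P_0,\theta^-)$ are within $3\epsilon\sqrt n$. Hence the transcripts under $(P_i,\theta^+)$ and $(P_i,\theta^-)$ are within total variation
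$$2n\epsilon^2+3\epsilon\sqrt n\le0.32 .$$
Succeeding with probability $2/3$ on both would require total variation at least $1/3$. ∎
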